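# A POSTERIORI BOUNDS FOR MONOTONE VARIATIONAL INEQUALITIES ON BOUNDED SETS: THE CRITICAL ORDER 1/3 IS ATTAINED FOR DENSE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a bounded monotone map on a ball of a Hilbert space is Hölder continuous of order 1/3 at some point, with a universal constant and no logarithmic loss. It follows that a monotone Lipschitz variational inequality on a bounded closed convex set has, after a suitable arbitrarily small constant shift of the operator, a unique solution and an a posteriori bound by the cube root of the projection residual. In infinite dimensions no better modulus is possible, even for cocoercive operators. One shift can serve countably many such inequalities. We also obtain the bound for strongly monotone quasi-variational inequalities with a contractively translated bounded set, including the equality case of the Nesterov–Scrimali condition.

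*2010 Mathematics Subject Classifications.* 49J40, 47H05, 65K15, 60G42.

*Key words and Phrases.* Variational inequality, Quasi-variational inequality, A posteriori bounds, Monotone operator, Variational principle.

Let $H$ be a real Hilbert space, $C\subseteq H$ a nonempty closed convex set and $F:H\to H$ a monotone operator. For $q\in H$ we study the problem of finding $x_*\in C$ with

$$\langle F(x_*)-q,\,y-x_*\rangle\ge0,\quad\forall y\in C.\tag{1}$$

Its quasi-variational counterpart asks for $x_*\in C(x_*)$ with

$$\langle F(x_*)-q,\,y-x_*\rangle\ge0,\quad\forall y\in C(x_*).\tag{2}$$

The usual computable measure of accuracy for (1) is the residual

$$r_q(z)=z-\Pi_C\big(z-\beta(F(z)-q)\big),\quad\beta>0.\tag{3}$$

If $F$ is $\alpha$-strongly monotone and $L$-Lipschitz, then $\|z-x_*\|\le\frac{1+\beta L}{\alpha\beta}\|r_q(z)\|$; see Pang [12] and Jaćimović and Krnić [7]. The authors of [7] point out that without such an assumption a small residual need not mean a small error. For cocoercive operators in $\mathbb R^n$ they use regularization and the results of Zhao and Hu [15], and their estimate contains an additive term that does not vanish with the residual. This raises the question of what the residual can certify under monotonicity alone, if $q$ may be moved by an arbitrarily small amount.

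Two cases are understood. In finite dimensions, Mignot's differentiability theorem [9] gives a linear bound for almost every $q$ when $C$ is bounded. For randomly perturbed matrix games, a linear bound with a polynomial constant is proved in [1]. For potential operators in Hilbert space and bounded $C$, a linear bound holds for a dense set of $q$, by the theorems of Fabian [4] and of Borwein and Preiss [2]. For general monotone maps, the results of Kenderov [8] and Fitzpatrick [5] give generic single-valuedness and continuity, with no rate. We know of no published modulus for this case.

We determine the modulus up to a constant factor. The main result, Theorem 1, is that the critical order 1/3 is itself attained, at all scales simultaneously and with a constant independent of the space and of the map. It plays for monotone maps the role that the Borwein–Preiss principle plays for gradients. Section 2 derives the a posteriori bounds and shows that they cannot be improved. Section 3 deals with (2).

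## 1 Monotone Maps and Hölder Points

A set-valued map $S$ is monotone on $U$ if $\langle x-x',q-q'\rangle\ge0$ whenever $q,q'\in U$, $x\in S(q)$ and $x'\in S(q')$.

**Theorem 1.** *There is a universal constant $\kappa\ge2$ with the following property. Suppose:*

*$U\subseteq H$ is the open ball with center $q_0$ and radius $\rho$;*

*$S$ is monotone on $U$ and has nonempty values there;*

*the diameter of $S(U)$ is at most $D<\infty$.*

*Then there is $q$ with $\|q-q_0\|\le\rho/2$ such that $S(q)$ is a single point $x_*$ and*

$$\|x'-x_*\|\le\kappa D\left(\frac{\|q'-q\|}{\rho}\right)^{1/3},\quad\forall q'\in U,\ \forall x'\in S(q').\tag{4}$$

The idea is to move a particle with position $q$ and velocity $v$ through the ball. On straight flights, $\langle v,S(q)\rangle$ cannot decrease. Where $S$ oscillates too much, a random kick of mean zero increases its expectation. The expectation is bounded, so this cannot go on for long.

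To use an oscillation at spatial scale $\ell^{3/2}$, the particle must aim at it a time $\ell$ in advance. Its velocity must therefore change by $O(\sqrt\ell)$ in time $\ell$, at every scale. The law of the iterated logarithm shows that a general martingale does not behave so, and this is the obstacle at the critical order. We overcome it by adding inward kicks, which also produce a gain, and by showing that the remaining large deviations are much rarer than these kicks. The probabilistic tools are classical: exponential supermartingales as in Freedman [6], and Cramér's change of measure.

We fix the numbers

$$a=6\cdot35^2+5,\quad B=11(a+6),\quad b=9A+1,\quad K=A^4,\quad\ell_k=K^{-k}\ \ (k\ge0),$$

where $A$ is a large integer. Inequalities involving $A$ are asserted for all $A$ above an absolute threshold.

Let $f:H\to H$ satisfy $\|f\|\le1/4$ and be monotone on the ball $\|q\|\le4b$. For $j\ge1$, call a point *$j$-bad* if $f$ maps the open ball of radius $\ell_j^{3/2}$ around it onto a set of diameter greater than $3b^2\ell_j^{1/2}$. The $j$-bad points form an open set. Until the end of Lemma 4 we assume, aiming at a contradiction, that

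$$\text{every }q\text{ with }\|q\|\le4b\text{ is }j\text{-bad for some }j\ge1.\tag{5}$$

**Construction of the random path.** A *state* is a pair $(q,v)\in H\times H$. A *flight* of duration $t$ takes it to $(q+tv,v)$. A *kick* $u$ takes it to $(q,v+u)$ and takes no time.

For every $k\ge0$ and every state $(q,v)$ we define a *run of level $k$*. It is a random finite sequence of flights and kicks, with finitely many outcomes, whose law depends only on $k,q,v$. Write $\ell=\ell_k$, let $\tau$ be the duration of the run, and let $\xi$ be its final velocity minus $v$. Every run will satisfy

$$\ell\le\tau\le4\ell,\qquad\|v'-v\|\le b\sqrt\ell\ \text{ for all its velocities }v',\qquad\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le\mathbb E\tau.\tag{6}$$

Put

$$\mathcal T(\sigma)=\{q+tv+h:\ \ell\le t\le4\ell,\ \|h\|\le\sigma\ell^{3/2}\}.$$

The run is given by the first of the following three rules that applies.

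*Fork.* Suppose that $\operatorname{diam}f(\mathcal T(\sigma))>3(\sigma+1)^2\sqrt\ell$ for $\sigma=34$ or for $\sigma=9A$. Fix such a $\sigma$ and two points $q_i=q+t_iv+h_i\in\mathcal T(\sigma)$ with $\|f(q_1)-f(q_2)\|>3(\sigma+1)^2\sqrt\ell$. Let $e$ be the unit vector in the direction of $f(q_1)-f(q_2)$. For $i=1,2$, each of the following has probability $(\sigma+1)^{-2}$:

- kick by $h_i/t_i$, fly for time $t_i$ to $q_i$, and kick by $(-1)^{i+1}\sqrt\ell\,e$;
- kick by $-h_i/t_i$.

With the remaining probability there is no kick. In every case, fly on until time $4\ell$.

*Idle run.* If $q$ is $j$-bad for some $j\le k$, or if $\|q\|>4b$, fly for time $\ell$.

*Split.* Otherwise perform runs of level $k+1$, called *children*, each starting from the final state of the previous one. Finish with the first child at whose end the elapsed time is at least $\ell$ or the velocity $v'$ satisfies $\|v'-v\|\ge A\sqrt\ell$. If the last inequality holds, the split is *stopped*. If less than time $\ell$ has elapsed, fly on until time $\ell$. Let $\xi^0$ be the velocity increment so far.

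The split ends with a *correction* $\zeta$, defined through two disjoint events. The outcome is *calm* if $\|v'-v\|\le2\sqrt\ell$ at the end of every child. It is *fast* if the final position belongs to $\mathcal T(34)$ and $\|\xi^0\|\ge a\sqrt\ell$. Let $p$ be the probability of a fast outcome. We check below that a calm outcome has probability at least $1/2\ge p$.

- On a fast outcome, kick by $\zeta=-\sqrt\ell\,\xi^0/\|\xi^0\|$.
- Using an independent coin, select a part of the calm event that has probability $p$. On it, kick by $\zeta=\sqrt\ell\,\mathbb E\big[\xi^0/\|\xi^0\|\ \big|\ \text{fast}\big]$.

In these two cases the split is *corrected*. Otherwise $\zeta=0$. Thus $\mathbb E\zeta=0$ and $\|\zeta\|\le\sqrt\ell$.

**Lemma 1.** *The recursion terminates, and every run satisfies (6). In a split, $\tau\le\ell+4\ell/K\le2\ell$, and all velocities before the correction are within $(A+1)\sqrt\ell$ of $v$.*

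**Proof.** For forks and idle runs, (6) is immediate. Consider a split all of whose possible children are defined and satisfy (6). It has at most $K$ children. The bounds on its duration and velocities follow from $b/\sqrt K\le1$.

The velocities at the ends of the children form a martingale. Hence $\mathbb E\xi^0=0$ and $\mathbb E\|\xi^0\|^2\le\mathbb E\tau\le2\ell$. By Kolmogorov's maximal inequality, a calm outcome has probability at least $1/2$. On it, all velocities before the correction are within $3\sqrt\ell$ of $v$, so the final position lies in $\mathcal T(34)$. Finally,

$$\mathbb E\|\xi\|^2-\mathbb E\|\xi^0\|^2=2\mathbb E\langle\zeta,\xi^0\rangle+\mathbb E\|\zeta\|^2\le-2p(a-3)\ell.\tag{7}$$

So the split satisfies (6).

Suppose the recursion does not terminate for some $(k,q_k,v_k)$. This run is a split. After finitely many well-defined children it can reach a state $(q_{k+1},v_{k+1})$ for which the recursion at level $k+1$ does not terminate. Here

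$$\|v_{k+1}-v_k\|\le A\sqrt{\ell_k},\qquad\|q_{k+1}-q_k\|\le\ell_k\big(\|v_k\|+(A+1)\sqrt{\ell_k}\big).$$

Repeating this gives a convergent sequence $(q_i)$ of initial positions of splits of levels $i\to\infty$. By (5), its limit is $j$-bad for some $j$ or has norm greater than $4b$. Both conditions are open. So for large $i$ the run at $q_i$ is a fork or is idle, a contradiction. □

From now on we consider the run of level 0 from $(0,0)$, together with all its descendants. By (6), its path stays in the ball $\|q\|\le4b$. For a run $I$ occurring in it, $\ell_I$ is the number $\ell_k$ of its level. The symbols $\mathbb P_I$ and $\mathbb E_I$ denote conditioning on the past when $I$ begins.

Call a run *marked* if it is a fork, a stopped split or a corrected split. Put

$$N_f=\mathbb E\sum_{I\text{ fork}}\ell_I,\qquad N_s=\mathbb E\sum_{I\text{ stopped}}\ell_I,\qquad N_c=\mathbb E\sum_{I\text{ corrected}}\ell_I.$$

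All these sums are finite.

**Lemma 2.** *We have $N_f+N_c\le1/32$ and $N_f+N_c+N_s\ge1/12$.*

**Proof.** Let $\Psi(q,v)=\langle v,f(q)\rangle-\frac12\|v\|^2$. Then $\Psi(0,0)=0$ and $\Psi\le1/32$. By monotonicity, flights do not decrease $\Psi$.

In a fork, the initial kick changes $\langle v,f(q)\rangle$ by zero on average. The kicks at $q_1$ and $q_2$ increase it on average by

$$(\sigma+1)^{-2}\sqrt\ell\,\|f(q_1)-f(q_2)\|\ge3\ell.$$

The term $\frac12\|v\|^2$ grows on average by at most $2\ell$. So the expected gain in $\Psi$ is at least $\ell$.

In a split, $\operatorname{diam}f(\mathcal T(34))\le3\cdot35^2\sqrt\ell$, because the fork rule did not apply. A correction occurs with probability $2p$, and only when the final position $q'$ lies in $\mathcal T(34)$. Since $\mathbb E\zeta=0$,

$$\mathbb E\langle\zeta,f(q')\rangle=\mathbb E\langle\zeta,f(q')-f(q+\ell v)\rangle\ge-6\cdot35^2p\ell.$$

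With (7), the expected gain from the correction is at least $(a-3-6\cdot35^2)p\ell=2p\ell$. Summing all gains proves the first inequality.

For the second, fix an outcome, and let $T\in[1,4]$ be the total duration. We claim that $[0,T]$ is covered by:

- the interval $[0,2/K]$;
- for each marked run $M$, the interval of length $6\ell_M$ starting at the beginning of $M$;
- for each idle run $M$, the interval of length $2\ell_M/K$ starting at the end of $M$.

The interval $[0,T]$ consists of forks, final flights of stopped splits, and idle runs. The first two kinds are clearly covered.

Let $J$ be idle. Its initial position $q_J$ is $j$-bad for some $j\ge1$ not exceeding its level. Let $I$ be the run of level $j$ containing $J$, possibly $J$ itself. It lasts at most $2\ell_j$. If it starts at time 0, it is covered.

Otherwise, take the smallest run containing $I$, possibly $I$ itself, that is not a first child, and let $M$ be its preceding sibling. As long as $M$ is an unmarked split of level less than $j$, replace it by its last child. We obtain a run $M$, of level at most $j$, that ends in the initial state of $I$. If $M$ is marked, or is idle of level less than $j$, then $I$ is covered.

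In the remaining case $M$ is unmarked and has level $j$. Let $(q,v)$ be its initial state. The velocities in $M$ and $I$ are within $2(A+2)\sqrt{\ell_j}$ of $v$. Therefore

$$q_J=q+tv+h,\qquad\ell_j\le t\le4\ell_j,\qquad\|h\|\le8(A+2)\ell_j^{3/2}.$$

The ball of radius $\ell_j^{3/2}$ around $q_J$ thus lies in the set $\mathcal T(9A)$ of $M$. Since $q_J$ is $j$-bad, $M$ is a fork, contrary to its being unmarked. This proves the claim.

Idle runs do not overlap, so $1\le T\le10/K+6\sum_{M\text{ marked}}\ell_M$. Taking expectations gives the second inequality. □

It remains to show that $N_s$ is small. For a run $J$ put

$$\bar\tau_J=\mathbb E_J\tau_J,\qquad\Sigma_J=\mathbb E_J[\xi_J\otimes\xi_J]/\bar\tau_J.$$

The operator $\Sigma_J$ is positive, has finite rank, and has trace at most 1. It is known when $J$ begins. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $\hat J$ for the parent of $J$.

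Let $I$ be a split. The *depth* of a descendant $J$ is its level minus the level of $I$. For $m\ge2$, call $J$ an *$m$-defect* of $I$ if one of the following holds:

- its depth is at most $m$ and $\|\Sigma_J-\Sigma_I\|_2>4^{-m}$;
- its depth is less than $m$ and it is idle or marked.

Let $\mathcal D_m$ be the event that $I$ has an $m$-defect. Every $m$-defect is also an $(m+1)$-defect.

**Lemma 3.** *For every $m\ge2$,*

$$\mathbb E\sum_{I\text{ split}}\ell_I\,\mathbb P_I(\mathcal D_m)\le m(64K)^m(A+5+N_s).\tag{8}$$

**Proof.** Let $I$ be a split, and let $J$ range over its children. By orthogonality of martingale increments,

$$\bar\tau_I\Sigma_I=\mathbb E_I\sum_J\bar\tau_J\Sigma_J+R_I,\qquad R_I=\mathbb E_I[\xi\otimes\xi-\xi^0\otimes\xi^0].$$

Lemma 1 gives $\|R_I\|_2\le3A\ell_I\,\mathbb P_I(I\text{ corrected})$. Also $\mathbb E_I\sum_J\bar\tau_J\le\bar\tau_I$ and $\|\Sigma_I\|_2\le1$. Expanding the square, we get

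$$\mathbb E_I\sum_J\bar\tau_J\|\Sigma_J-\Sigma_I\|_2^2\le\mathbb E_I\sum_J\bar\tau_J\|\Sigma_J\|_2^2-\bar\tau_I\|\Sigma_I\|_2^2+6A\ell_I\,\mathbb P_I(I\text{ corrected}).$$

We sum over all splits and take expectations. The first two terms on the right telescope, and idle runs have $\Sigma_J=0$. Thus, summing over all runs of positive level,

$$\mathbb E\sum_J\ell_J\|\Sigma_J-\Sigma_{\hat J}\|_2^2\le4N_f+6AN_c\le A.$$

Put $w_J=\|\Sigma_J-\Sigma_{\hat J}\|_2^2+\mathbf 1\{J\text{ is idle or marked}\}$. Idle runs have total duration at most 4, so Lemma 2 gives $\mathbb E\sum_J\ell_Jw_J\le A+5+N_s$.

On $\mathcal D_m$, the triangle inequality yields a descendant $J$ of $I$, of depth at most $m$, with $w_J\ge(4^{-m}/m)^2\ge64^{-m}$. It has $\ell_J\ge K^{-m}\ell_I$. Each run has depth at most $m$ in at most $m$ ancestors, and (8) follows. □

**Lemma 4.** *For every split $I$, put $p_s=\mathbb P_I(I\text{ stopped})$ and $p_c=\mathbb P_I(I\text{ corrected})$. Then*

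$$p_s\le e^{-A/2}(p_s+p_c)+\sum_{m\ge1}e^{-2^mA/8}\,\mathbb P_I(\mathcal D_{m+1}).\tag{9}$$

**Proof.** We measure time from the beginning of $I$, in units of $\ell_I$. Velocities are measured in units of $\ell_I^{1/2}$ and positions in units of $\ell_I^{3/2}$. This leaves the operators $\Sigma_J$ unchanged. We write $\mathbb P$ for $\mathbb P_I$, and $v$ for the initial velocity of $I$. Inside a descendant of depth $m$, the velocity differs from its starting value by at most

$$\eta_m=10A^{1-2m}\le1.$$

Let $\delta\le1$ be the largest eigenvalue of $\Sigma_I$. If $\delta=0$, then $\xi_I=0$ surely, so $p_s=0$. Otherwise choose $n\ge1$ with

$$4^{-n}<\delta\le4^{1-n}.$$

We reveal the path in chronological order. The rule applied to a run and its operator $\Sigma$ are revealed when the run begins. Whether a split is stopped or corrected is revealed just after its last child, before its final flight and kick.

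For $m\ge2$, the *$m$-chain* consists of the descendants of depth $m$ that begin before any $m$-defect is revealed and are not themselves $m$-defects. The *1-chain* consists of all children of $I$. Each chain has the following properties:

- Membership is known when a run begins.
- The first member starts in the initial state of $I$, and each later member starts in the final state of the preceding one. Indeed, any move between two runs of depth $m$ would reveal an $m$-defect.
- For $m\ge2$, outside $\mathcal D_m$ the $m$-chain covers the whole path of the children of $I$.

*Step 1: an upper bound for $p_s$.* At a state with velocity $v'$, reached at time $t$, put

$$Z=\|v'-v\|^2-250At.$$

Let $1\le m\le n$, and let $J$ be a member of the $m$-chain. The operator norm of $\Sigma_J$ is at most $5\cdot4^{-m}$. For $m=1$ this follows from the trace bound, and for $m\ge2$ from $\delta+4^{-m}\le5\cdot4^{-m}$.

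Let $y$ be the initial velocity of $J$ minus $v$, so that $\|y\|\le A+1$. The increment of $Z$ over $J$ is

$$\Delta_JZ=X-250A\tau_J,\qquad X=2\langle y,\xi_J\rangle+\|\xi_J\|^2.$$

We have $|X|\le3A\eta_m$, $\mathbb E_JX\le\bar\tau_J$, and

$$\mathbb E_JX^2\le\big(40(A+1)^24^{-m}+2\eta_m^2\big)\bar\tau_J\le50A^24^{-m}\bar\tau_J.$$

Put $\lambda_m=4^m/A$. Then $\lambda_m|X|\le1$. From $e^s\le1+s+s^2$ for $|s|\le1$ we obtain

$$\mathbb E_Je^{\lambda_mX}\le\exp\big(\lambda_m(1+50A)\bar\tau_J\big).$$

Since $\bar\tau_J\le4\tau_J$ on every outcome, it follows that

$$\mathbb E_J\exp(\lambda_m\Delta_JZ)\le1.\tag{10}$$

Moreover, the oscillation of $Z$ inside $J$ is at most $6A\eta_m+1000AK^{-m}\le2^{-m}A^2/4$.

Let $z_m$ be the value of $Z$ at the end of the $m$-chain, with $z_m=0$ if the chain is empty. By (10) and Markov's inequality,

$$\mathbb P(z_n\ge A^2/4)\le e^{-4^nA/4}.$$

Now let $m<n$. Outside $\mathcal D_{m+1}$ we have $z_m=z_{m+1}$. On $\mathcal D_{m+1}$, consider the moment at which the first $(m+1)$-defect is revealed. At that moment $Z=z_{m+1}$. The current state lies on the last member of the $m$-chain begun so far, or is the initial state of $I$ if there is no such member. Hence

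$$z_m-z_{m+1}\le2^{-m}A^2/4+\sum\Delta_JZ,$$

where the sum is over the later members of the $m$-chain. Applying (10) to these members, conditionally on the preceding history, gives

$$\mathbb P\big(z_m-z_{m+1}\ge2^{-m}A^2/2\big)\le e^{-2^mA/4}\,\mathbb P(\mathcal D_{m+1}).$$

If $I$ is stopped, then $z_1\ge A^2-500A\ge3A^2/4$. Since $z_1=z_n+\sum_{m<n}(z_m-z_{m+1})$, one of the events just estimated must occur. Therefore

$$p_s\le e^{-4^nA/4}+\sum_{m=1}^{n-1}e^{-2^mA/4}\,\mathbb P(\mathcal D_{m+1}).\tag{11}$$

*Step 2: a lower bound.* We show that

$$p_s+p_c+\mathbb P(\mathcal D_{n+1})\ge\tfrac12\exp(-11B^34^n).\tag{12}$$

The exponent here does not depend on $A$.

Let $w$ be a unit vector with $\Sigma_Iw=\delta w$, and consider the $(n+1)$-chain. Its members satisfy $\|\Sigma_Jw-\delta w\|\le\delta/4$. Call a member *late* if it begins at a time at least $1-1/B$. The late members have total duration at most $1/B+4/K\le2/B$.

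Put $\lambda=B^2/\delta\le B^24^n$. Then $\lambda\eta_{n+1}\le1/2$, so

$$Y=\prod_{J\text{ late}}\big(1+\lambda\langle w,\xi_J\rangle\big)$$

is positive. Each factor has conditional mean 1, so $d\mathbb Q=Y\,d\mathbb P$ defines a probability measure.

Under $\mathbb Q$, the conditional mean of $\xi_J$ is $\mu_J=\lambda\bar\tau_J\Sigma_Jw$ for late members and $\mu_J=0$ for the other members. Its conditional second moment is at most $2\bar\tau_J$. Using $\bar\tau_J\le4\tau_J$, we have on every outcome

$$\sum_J\bar\tau_J\le8,\qquad\sum_J\|\mu_J\|\le\lambda\cdot\frac{5\delta}4\cdot\frac8B=10B.$$

The partial sums of $\xi_J-\mu_J$ form a $\mathbb Q$-martingale with second moment at most 16. Let $\Omega$ be the event that all these partial sums have norm at most 6. The maximal inequality gives $\mathbb Q(\Omega)\ge1-16/36>1/2$. On $\Omega$,

$$\log Y\le\lambda\sum_{J\text{ late}}\langle w,\xi_J\rangle\le\lambda(10B+12)\le11B^34^n.$$

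Hence $\mathbb P(\Omega)\ge\frac12\exp(-11B^34^n)$.

Suppose that $\Omega$ occurs, that $\mathcal D_{n+1}$ does not, and that $I$ is not stopped. Then the chain covers all of $I$ before the correction. The late members have total duration at least $1/B-4K^{-n-1}\ge1/(2B)$. Since $\bar\tau_J\ge\tau_J/4$,

$$\langle w,\xi^0\rangle\ge\lambda\cdot\frac{3\delta}4\cdot\frac1{8B}-6=\frac{3B}{32}-6\ge a.$$

The velocity is within 7 of $v$ before the late members, and within $7+10B$ of $v$ during them. Thus the final position differs from $q+\tau_Iv$, where $q$ is the initial position, by at most

$$7\cdot2+10B\cdot\frac2B=34.$$

The outcome is therefore fast, and $I$ is corrected. This proves (12).

*Step 3.* For large $A$, uniformly in $n\ge1$, inequality (12) gives

$$e^{-4^nA/4}\le e^{-4^nA/8}\big(p_s+p_c+\mathbb P(\mathcal D_{n+1})\big).$$

Substituting this into (11) yields (9). □

**Proof of Theorem 1.** Multiply (9) by $\ell_I$, sum over all splits and take expectations. By (8) and $N_c\le1$,

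$$N_s\le\varepsilon(A)(1+N_s),\qquad\varepsilon(A)=e^{-A/2}+(A+5)\sum_{m\ge1}(m+1)(64A^4)^{m+1}e^{-2^mA/8}.$$

For large $A$ the $m$-th term of the series is at most $e^{-2^mA/16}$, so $\varepsilon(A)\to0$. Fix $A$ large enough for all the preceding estimates and for $\varepsilon(A)\le1/100$. Then $N_s\le1/99$. This contradicts Lemma 2, because $1/32+1/99<1/12$.

Thus (5) is false, and some $u$ with $\|u\|\le4b$ is $j$-bad for no $j\ge1$. It satisfies

$$\|f(u')-f(u)\|\le3b^2\sqrt K\,\|u'-u\|^{1/3},\quad\forall u'\in H.\tag{13}$$

For $\ell_{j+1}^{3/2}\le\|u'-u\|<\ell_j^{3/2}$ this holds because $u$ is not $j$-bad. For $\|u'-u\|\ge\ell_1^{3/2}$ it follows from $\|f\|\le1/4$.

Now let $S$ be as in the theorem. We may assume $D>0$. Choose $s(q)\in S(q)$ for each $q\in U$, and put

$$f(u)=\frac{s\big(q_0+\rho u/(8b)\big)-s(q_0)}{4D}\quad\text{for }\|u\|<8b,\qquad f(u)=0\quad\text{otherwise}.$$

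By (13) there is $q$ with $\|q-q_0\|\le\rho/2$ such that

$$\|s(q')-s(q)\|\le\kappa D(\|q'-q\|/\rho)^{1/3}\quad\text{on }U,\qquad\kappa=24b^{7/3}A^2.$$

Finally, let $q'\in U$ and $x'\in S(q')$. For a unit vector $e$ and small $t>0$, monotonicity gives

$$\langle x'-s(q),e\rangle\le\langle s(q'+te)-s(q),e\rangle\le\kappa D\left(\frac{\|q'-q\|+t}\rho\right)^{1/3}.\tag{14}$$

Letting $t\to0$ and maximizing over $e$ proves (4) with $x_*=s(q)$. The case $q'=q$ shows that $S(q)=\{x_*\}$. □

**Remark 1.** A monotone map on a Hilbert space is bounded near every interior point of its domain [13]. So every monotone map is pointwise Hölder of order 1/3 on a dense subset of the interior of its domain. Neither separability nor maximality is needed.

**Remark 2.** The constant $\kappa$ produced by the proof is very large. The theorem asserts that suitable points exist. It gives no test for whether a prescribed point is one of them.

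## 2 Projection Measures and Gap Functions without Strong Monotonicity

From now on $S(q)$ denotes the solution set of (1). Adding two variational inequalities shows that $S$ is monotone. If $F$ is monotone and continuous and $C$ is bounded, then $S(q)\ne\emptyset$ for every $q$ [3]. Besides the residual (3), we consider Auslender's gap function

$$g_q(z)=\sup_{y\in C}\langle F(z)-q,\,z-y\rangle,\quad z\in C.$$

**Theorem 2.** *Suppose that $F$ is monotone and continuous and that $C$ has finite diameter $D>0$. Let $q_0\in H$, $\rho>0$ and $k=\kappa D\rho^{-1/3}$. Then there is $q$ with $\|q-q_0\|\le\rho/2$ for which (1) has a unique solution $x_*$, and*

$$\|x'-x_*\|\le k\|q'-q\|^{1/3},\quad\forall q'\in H,\ \forall x'\in S(q'),\tag{15}$$

$$\|z-x_*\|^4\le16k^3g_q(z),\quad\forall z\in C.\tag{16}$$

*If $F$ is also $L$-Lipschitz, then for all $\beta>0$ and $z\in H$,*

$$\|z-x_*\|\le\|r_q(z)\|+k\,(L+\beta^{-1})^{1/3}\|r_q(z)\|^{1/3}.\tag{17}$$

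**Proof.** Theorem 1 gives $q$, $x_*$ and (15) for $q'\in U$. If $q'\notin U$, then $\|q'-q\|\ge\rho/2$, and the right side of (15) is at least $D$.

Let $z\in C$ and $d=\|z-x_*\|>0$. Put $e=(z-x_*)/d$ and $t=(d/2k)^3$, and take $x'\in S(q+te)$. By (15), $\|x'-x_*\|\le d/2$. Hence

$$g_q(z)\ge\langle F(z)-q,z-x'\rangle\ge\langle F(x')-q,z-x'\rangle\ge t\langle e,z-x'\rangle\ge td/2,$$

which is (16).

For (17), put $y=z-r_q(z)\in C$. The characterization of the projection shows that $y\in S(q')$ for

$$q'=q+\beta^{-1}r_q(z)+F(y)-F(z).\tag{18}$$

Since $\|q'-q\|\le(L+\beta^{-1})\|r_q(z)\|$, the estimate follows from (15). □

**Remark 3.** Let $F$ be monotone and Lipschitz, with $C$ possibly unbounded. Remark 1 and (18) give a dense subset of the interior of $\{q:S(q)\ne\emptyset\}$ on which the solution is unique and $\|z-x_*\|=O(\|r_q(z)\|^{1/3})$ for small residuals.

**Remark 4.** For $q$ as in Theorem 2, two standard methods converge in norm at a definite rate.

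The Tikhonov approximation $x_\varepsilon$, defined by replacing $F$ with $F+\varepsilon I$, belongs to $S(q-\varepsilon x_\varepsilon)$. Monotonicity of $S$ gives $\|x_\varepsilon\|\le\|x_*\|$, so $\|x_\varepsilon-x_*\|\le k(\varepsilon\|x_*\|)^{1/3}$.

The proximal point iterates satisfy $x_{n+1}\in S(q+(x_n-x_{n+1})/\beta)$. With $d_n=\|x_n-x_*\|$, monotonicity and (15) give

$$d_n^2\ge d_{n+1}^2+\|x_{n+1}-x_n\|^2\ge d_{n+1}^2+\beta^2k^{-6}d_{n+1}^6.$$

So $d_n^{-4}$ increases by at least a fixed positive amount at each step, and $d_n=O(n^{-1/4})$.

The next theorem identifies all moduli for which a statement like (17) is true.

**Theorem 3.** *Suppose that $H$ is infinite-dimensional, $\beta>0$, and $\omega:(0,\infty)\to(0,\infty)$ is nondecreasing. The following are equivalent.*

*(i) For every bounded $C$ and every monotone Lipschitz $F$, there is a dense set of $q$, each admitting $c,\varepsilon>0$ such that*

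$$\operatorname{dist}(z,S(q))\le c\,\omega(\|r_q(z)\|)\quad\text{whenever }0<\|r_q(z)\|\le\varepsilon.$$

*(ii) $\liminf_{t\to0}\omega(t)/t^{1/3}>0$.*

*If (ii) fails, there are a cocoercive $F$ and a ball $C$ for which the estimate in (i) fails for every $q$ with $\|q\|\le1$.*

**Proof.** Theorem 2 shows that (ii) implies (i). For the converse, define on $L^2(0,1)$ the continuous cubic operator

$$G(x)(t)=x(t)\int_0^tx(s)^2\,ds.$$

It is monotone, because

$$\langle G'(x)h,h\rangle=\int_0^1h(t)^2\int_0^tx(s)^2\,ds\,dt+\left(\int_0^1xh\right)^2\ge0.$$

From $\int_0^tG(x)^2=\frac13\big(\int_0^tx^2\big)^3$ we see that $G$ is bijective. Its inverse is

$$G^{-1}(q)(t)=q(t)\Big(3\int_0^tq^2\Big)^{-1/3},$$

with value 0 where the integral vanishes. In particular,

$$\|G^{-1}(q)\|_{L^2(0,t)}=3^{1/6}\|q\|_{L^2(0,t)}^{1/3}.\tag{19}$$

Fix $q$ and $s>0$, and let $h$ have norm $s$ and support in $(0,t)$. As $t\to0$, (19) shows that the norm of $G^{-1}(q+h)-G^{-1}(q)$ in $L^2(0,t)$ tends to $3^{1/6}s^{1/3}$. So for every $q$ and $s$ there is $h$ with

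$$\|h\|=s,\qquad\|G^{-1}(q+h)-G^{-1}(q)\|\ge s^{1/3}.\tag{20}$$

Write $H=L^2(0,1)\oplus H_1$, and let $q_1$ denote the first component of $q$. By Minty's theorem [10], $I+G$ is a bijection of $L^2(0,1)$. Let $F=I-(I+G)^{-1}$ on the first summand and $F=I$ on the second. Then $F$ is bijective, with $F^{-1}(q)=q+G^{-1}(q_1)$, and

$$\langle F(x)-F(y),x-y\rangle\ge\|F(x)-F(y)\|^2.$$

Let $C$ be the closed ball of radius 4 about the origin. By (19), it contains $F^{-1}(q')$ whenever $\|q'\|\le2$.

For $\|q\|\le1$, the point $x_*=F^{-1}(q)$ solves (1). Any solution $x$ satisfies $\langle F(x)-q,x-x_*\rangle\le0$, so $F(x)=q$ and $x=x_*$. For $0<s\le1$, take $h$ from (20) for $q_1$, and put $z=F^{-1}(q+h)\in C$. Monotonicity of $G^{-1}$ and nonexpansiveness of $\Pi_C$ give

$$\|z-x_*\|\ge s^{1/3},\qquad0<\|r_q(z)\|\le\beta s.$$

The estimate in (i) therefore forces $s^{1/3}\le c\,\omega(\beta s)$ for all small $s$, which is (ii). □

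Two dense sets may be disjoint, but the sets of shifts obtained here always meet.

**Theorem 4.** *Suppose that, for $i=1,2,\dots$, the operator $F_i$ is monotone and continuous and the set $C_i$ is nonempty, bounded, closed and convex. Then there is a dense set of $q$ for which every one of the corresponding problems (1) has a unique solution and satisfies (15) and (16), with a constant $k_i$ in place of $k$. Estimate (17) then holds for each Lipschitz $F_i$.*

**Proof.** Let $s_i$ be a selection of the $i$-th solution map. Choose $\varepsilon_i>0$ with $\sum\varepsilon_i\sup\|s_i\|<\infty$. The map $s=\sum\varepsilon_is_i$ is bounded and monotone on $H$. By Theorem 1, there is a dense set of $q$ at which $\|s(q+h)-s(q)\|\le c\|h\|^{1/3}$ for some $c$ and all $h$.

Fix such a $q$ and an index $i$. Put $\varphi(h)=s_i(q+h)-s_i(q)$ and $c_i=c/\varepsilon_i$. All summands of $s$ are monotone, so $\langle\varphi(h),h\rangle\le c_i\|h\|^{4/3}$.

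Let $\psi(t)=t^{-1/3}\sup_{\|h\|\le t}\|\varphi(h)\|$. For $\|h\|\le t$ and $\|h'\|=8t$, monotonicity gives

$$\langle\varphi(h),h'\rangle\le\langle\varphi(h),h\rangle+\langle\varphi(h'),h'\rangle-\langle\varphi(h'),h\rangle\le\big(17c_i+2\psi(8t)\big)t^{4/3}.$$

Hence $\psi(t)\le\frac{17}8c_i+\frac14\psi(8t)$. Since $\psi(t)\to0$ as $t\to\infty$, iteration gives $\psi\le3c_i$.

The argument in (14) now yields uniqueness and (15) with $k_i=3c_i$. The proofs of (16) and (17) used only (15). □

## 3 Projection Measures for Quasi-variational Inequalities at the Threshold

Let $F$ be $\alpha$-strongly monotone and $L$-Lipschitz. Nesterov and Scrimali [11] proved that (2) is uniquely solvable if

$$\|\Pi_{C(x)}(z)-\Pi_{C(y)}(z)\|\le\gamma\|x-y\|,\quad\forall x,y,z,$$

with $\gamma<\alpha/L$. Under this condition, [7] gives a linear bound for the residual

$$r^Q_q(z)=z-\Pi_{C(z)}\big(z-\beta(F(z)-q)\big).$$

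Its constant contains the factor $\alpha/(\alpha-\gamma L)$, which blows up at the threshold.

The standard example is $C(x)=m(x)+C_0$ with a $\gamma$-Lipschitz map $m$. For bounded $C_0$ we obtain an estimate that remains valid when $\gamma=\alpha/L$. The change of variables in the proof is known; see Wachsmuth [14].

**Theorem 5.** *Suppose:*

*$F$ is $\alpha$-strongly monotone and $L$-Lipschitz;*

*$C(x)=m(x)+C_0$, where $C_0$ is nonempty, closed and convex, with finite diameter $D>0$;*

*$m$ is $\gamma$-Lipschitz, with $\gamma<1$ and $\gamma\le\alpha/L$.*

*Then for every $q_0\in H$ and $\rho>0$ there is $q$ with $\|q-q_0\|\le\rho/2$ for which (2) has a unique solution $x_*$ and, for all $z\in H$ and $\beta>0$,*

$$(1-\gamma)\|z-x_*\|\le\|r^Q_q(z)\|+\kappa D\left[\frac1\rho\left(\frac L{1-\gamma}+\frac1\beta\right)\|r^Q_q(z)\|\right]^{1/3}.\tag{21}$$

**Proof.** By the contraction principle, $I-m$ has an inverse $\Phi$ with Lipschitz constant $(1-\gamma)^{-1}$. The operator $\widetilde F=F\circ\Phi$ is $L/(1-\gamma)$-Lipschitz. It is monotone, because for $u=x-m(x)$ and $u'=x'-m(x')$,

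$$\langle\widetilde F(u)-\widetilde F(u'),u-u'\rangle\ge(\alpha-\gamma L)\|x-x'\|^2\ge0.$$

A point $x$ solves (2) exactly when $x-m(x)$ solves (1) with data $\widetilde F$ and $C_0$. Moreover, for $u=z-m(z)$,

$$r^Q_q(z)=u-\Pi_{C_0}\big(u-\beta(\widetilde F(u)-q)\big).$$

Applying Theorem 2 to $\widetilde F$ and $C_0$, and using the Lipschitz constant of $\Phi$, we obtain (21). □

**Remark 5.** Theorem 3 concerns problem (1). We do not claim that the order 1/3 is optimal within the class of Theorem 5.
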